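\documentclass[reqno,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}


\begin{document}

\title[Smoothed complexity of projection methods]{The smoothed complexity of projection methods for finding the best approximation pair for two intersections of arbitrary compact convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given $m$ compact and convex subsets of the unit ball of $\R^n$, with no assumption on their shapes, we move each of them by an independent Gaussian rigid motion of size $\sigma\le1$. The sets are divided into two families. We prove that, outside an event of probability $\eta$, the following holds whenever the intersections of the two moved families are nonempty and disjoint. The best approximation pair is unique, and a Douglas--Rachford iteration, which projects only onto the individual sets, finds it to accuracy $\varepsilon$ within $K\log(K/\varepsilon)$ steps. Here $K=(nm/(\sigma\eta))^{c}$ and $c$ is an absolute constant. Moreover, the alternating simultaneous Halpern--Lions--Wittmann--Bauschke algorithm of Censor, Mansour and Reem, with equal weights and steering parameters $2/(j+3)$, has an error of exact order $1/k$ after $k$ sweeps. The bound $K\log(K/\varepsilon)$ also holds, with probability at least $1-\eta$, for cyclic and for equally weighted simultaneous projections, whether or not the moved sets intersect, and for Dykstra's algorithm when they do. These results follow from one error bound for monotone inclusions over randomly moved convex sets.
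\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background:}

Let $A=\bigcap_{i=1}^{I}A_i$ and $B=\bigcap_{j=1}^{J}B_j$ be nonempty and disjoint intersections of compact and convex subsets of $\R^n$. A best approximation pair is a pair $(a,b)\in A\times B$ with $\|a-b\|=\dist(A,B)$. Cheney and Goldstein \cite{CG} showed that alternating projections onto $A$ and $B$ converge to such a pair. Often, however, only the projections onto the individual sets $A_i$ and $B_j$ can be computed. Methods which use only these were proposed by Aharoni, Censor and Jiang \cite{ACJ} for polyhedra, and by Bauschke, Singh and Wang \cite{BSW} and Censor, Mansour and Reem \cite{CMR} for general sets.

The method of \cite{CMR} is the alternating simultaneous Halpern--Lions--Wittmann--Bauschke (A-S-HLWB) algorithm. Its convergence theorem assumes that the best approximation pair is unique. In \cite[Section 7]{CMR} it is asked how widely this assumption holds (see also \cite{RC}), and whether explicit rates of convergence can be given.

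The second question is a basic one for all projection methods, and the usual answers impose conditions on the sets. Geometric convergence is known for intersecting sets under regularity conditions \cite{GPR,BB}, and for sets without a common point under metric subregularity \cite{LTT}. For Dykstra's algorithm it is known for polyhedra \cite{DH} and under structural and nondegeneracy conditions \cite{WP}. Sublinear rates are known for semialgebraic sets \cite{BLY} and, for Halpern's iteration, under H\"older error bounds \cite{BGBS}. The constants in these results depend on the sets, and in the worst case they must: two almost parallel segments already make alternating projections as slow as one wishes.

We show that this slowness is caused by the position of the sets, and never by their shapes alone. We follow the smoothed analysis of Spielman and Teng \cite{ST}. An adversary chooses $m$ compact and convex subsets of the unit ball, and then each set undergoes an independent Gaussian rigid motion of size $\sigma\le 1$ (Definition \ref{def:model}). Let $K=(nm/(\sigma\eta))^c$, where $c$ is an absolute constant. Our main result, Theorem \ref{thm:main}, says that with probability at least $1-\eta$ the following hold whenever the moved intersections are nonempty and disjoint.
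\begin{itemize}
\item The best approximation pair is unique.
\item A variant of the Douglas--Rachford method of \cite{BSW}, which needs one projection onto each set per step and has no parameters, has an error of at most $K(1-1/K)^k$ after $k$ steps. So does the method of Cheney and Goldstein.
\item The A-S-HLWB algorithm, with equal weights and steering parameters $2/(j+3)$, has an error of at most $K/k$ after $k$ pairs of sweeps, and the order $1/k$ is exact. For the parameters $1/(j+2)$ the same is true up to a logarithm.
\end{itemize}
Theorem \ref{thm:classical} gives the bound $K(1-1/K)^k$ for cyclic and simultaneous projections onto any number of moved sets, intersecting or not, and for Dykstra's algorithm when they intersect. No smoothness, strict convexity, semialgebraicity or constraint qualification is assumed, and $K$ is the same for all sets. As is usual in smoothed analysis, the statements concern the perturbed problem. The exponent $c$ given by the proof is large, and we do not try to optimize it.

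There are two lines of earlier work on typical problems. The first is qualitative. For almost every rotation, two convex bodies have no parallel segments in parallel supporting hyperplanes \cite[Section 2.3]{Sch}, which gives uniqueness for two disjoint sets. Generic regularity of semialgebraic problems is proved in \cite{BDL,DIL}. Monotone operators are differentiable almost everywhere \cite{Mig}, and together with \cite{Roc} this gives geometric convergence of the proximal point algorithm for almost every solvable additive perturbation. None of these results bounds the rate. The second line is quantitative. It treats problems with polyhedral structure, such as the perceptron algorithm \cite{BD} and gradient methods for matrix games \cite{AS}, or the distance of a conic feasibility problem from ill-posedness \cite{AB}. The counterpart of that distance here is the elementary Lemma \ref{lem:boundary}. It does not control the speed of convergence for disjoint sets, as the two segments show. We know of no earlier geometric bound for disjoint sets which is uniform over all shapes.

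The proof has three ingredients. The first is a quantitative form of the almost everywhere regularity of monotone maps, with a constant polynomial in the dimension (Proposition \ref{prop:calm}). It uses Minty's parametrization, as in the work of Alberti and Ambrosio \cite{AA}, but only on planar slices. The second deals with the fact that a rotation is not an additive perturbation. We regard the normal vector to each set at the solution as a force, and show that these forces and their torques depend monotonically on the rigid motions after a change of variables. The third is that a nonzero force and its torque determine the point of the set at which the force acts. No objective function is needed. This is what allows us to treat cyclic projections, whose limit cycles have no variational characterization when $m\geq3$ \cite{BCC}.

\subsection{Paper layout:}

Section \ref{sec:prelim} contains the random model and some preliminaries. In Section \ref{sec:monotone} we prove the estimate for monotone sets, and in Section \ref{sec:error} the general error bound. In Section \ref{sec:unique} we deduce the uniqueness and stability of the best approximation pair. The algorithms are presented in Section \ref{sec:alg}, and the convergence theorems are proved in Section \ref{sec:conv}. Section \ref{sec:concl} contains remarks and open questions.

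\section{Preliminaries}\label{sec:prelim}

All norms are Euclidean, and matrices carry the Frobenius inner product. The closed ball with center $x$ and radius $r$ is $B[x,r]$. For a nonempty, closed and convex set $C$, we write $P_C$ for the projection, $d(\cdot,C)$ for the distance, and $N_C(p)$ for the normal cone at $p\in C$. For $u,q\in\R^n$ let $u\wedge q:=uq^T-qu^T$. Then
\begin{equation}\label{eq:lagrange}
\|u\|^2\|q\|^2=\ip{u}{q}^2+\tfrac12\|u\wedge q\|^2 .
\end{equation}

We use the following facts, for which see \cite{BC}. A projection $P$ is firmly nonexpansive:
\begin{equation}\label{eq:fne}
\|Px-Py\|^2\le\|x-y\|^2-\|(x-Px)-(y-Py)\|^2 .
\end{equation}
So is an average of projections. A set $\Gamma$ of pairs is monotone if $\ip{w-w'}{\zeta-\zeta'}\ge0$ for all $(\zeta,w),(\zeta',w')\in\Gamma$. If $M$ is a maximally monotone operator and $\mu>0$, then $(\Id+\mu M)^{-1}$ is everywhere defined and nonexpansive. The Douglas--Rachford operator $\Id-P+(\Id+M)^{-1}(2P-\Id)$ is firmly nonexpansive \cite{LM}.

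\begin{defn}\label{def:model}
Let $n,m\ge2$ and $\sigma\in(0,1]$, and let $C_1,\dots,C_m\subseteq B[0,1]\subset\R^n$ be nonempty, compact and convex. Put $\X:=(\R^n)^m$. A \textbf{position} is a pair $\xi=(\Omega,t)$, where $\Omega=(\Omega_1,\dots,\Omega_m)$ consists of skew-symmetric $n\times n$ matrices and $t\in\X$. Positions form a Euclidean space of dimension $D:=mn(n+1)/2$. Put
\[
S_i:=(\Id-\Omega_i)^{-1},\qquad \rho_i:=(\Id+\Omega_i)S_i=2S_i-\Id,\qquad C_i^\xi:=\rho_iC_i+t_i ,
\]
and $C^\xi:=C_1^\xi\times\dots\times C_m^\xi$. The matrix $\rho_i$ is a rotation, the Cayley transform of $\Omega_i$. The \textbf{random position} is the centered Gaussian vector $\xi$ with covariance $\sigma^2\Id$.
\end{defn}

Tuples of matrices act on $\X$ componentwise, and primed symbols refer to a second position $\xi'$. The operator norm of $S_i$ is at most $1$, and $S'-S=S'HS$ for $H:=\Omega'-\Omega$. Hence, for $c\in C_1\times\dots\times C_m$,
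\begin{equation}\label{eq:cayley}
\|(\rho'-\rho)c\|\le2\|H\|,\qquad \|(\rho'-\rho-2SHS)c\|\le2\|H\|^2 ,
\end{equation}
and the second bound also holds with $S'HS'$ in place of $SHS$.

A \textbf{$\lambda$-weight} is a positive integrable function $f$ such that $\log f$ is $\lambda$-Lipschitz.

\begin{lem}\label{lem:weight}
The density of the random position is at most a $\lambda$-weight $f$ with $\lambda=\sqrt D/\sigma$ and $\int f\le\sqrt2$.
\end{lem}

\begin{proof}
Since $(\|\xi\|/\sigma-\sqrt D)^2\ge0$, we can take $f(\xi):=(2\pi\sigma^2)^{-D/2}\exp(D/2-\lambda\|\xi\|)$. Its integral is $2(\mathrm e/(2D))^{D/2}\Gamma(D)/\Gamma(D/2)$. This is at most $\sqrt2$ because the remainder in Stirling's formula is decreasing.
\end{proof}

\begin{lem}\label{lem:boundary}
Let $Z\subseteq\X$ be closed and convex, let $\delta>0$, and let $t$ be the translation part of the random position. The probability that $B[t,\delta]$ meets both $Z$ and its complement is at most $2(nm)^{3/2}\delta/\sigma$.
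\end{lem}

\begin{proof}
Put $h:=\sqrt{nm}\,\delta$, and let $\mathbf e_j$ be the coordinate vectors. The convex hull of the points $t\pm h\mathbf e_j$ contains $B[t,\delta]$. So, if $t\in Z$ and $B[t,\delta]\not\subseteq Z$, then one of these points is outside $Z$. For a fixed $j$, this confines $t$ to a subset of length at most $2h$ of each line parallel to $\mathbf e_j$, an event of probability at most $h/\sigma$. This case therefore has probability at most $(nm)^{3/2}\delta/\sigma$. If $0<d(t,Z)\le\delta$, then the first case occurs for the set $Z+B[0,\delta]$.
\end{proof}

\begin{lem}\label{lem:rec}
Let $K\ge1$, and let $\ell_k>0$ satisfy $\ell_j\le(k-j+1)\ell_k$ for $j\le k$. If $h_0\le K\ell_0$ and $h_{k+1}\le(1-1/K)h_k+K\ell_k$ for all $k$, then $h_k\le3K^3\ell_k$ for all $k$.
\end{lem}

\begin{proof}
With $r:=1-1/K$ we have $h_k\le K\ell_k\big((k+1)r^k+\sum_{i\ge0}(i+2)r^i\big)\le K\ell_k(2K+K^2)$.
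\end{proof}

From Section \ref{sec:error} on, a parameter $\Lambda\ge2$ is given. We write $X\preceq Y$ if $X\le\Lambda^cY$ for an absolute constant $c$. The letter $K$ stands for a number of the form $\Lambda^c$, and it may increase from line to line.

\section{A pointwise Lipschitz bound for monotone sets}\label{sec:monotone}

For a monotone set $\Gamma$ and $L>0$, define
\[
E(\Gamma,L):=\big\{\zeta\mid \|w-w'\|>L\|\zeta-\zeta'\|\text{ for some }(\zeta,w),(\zeta',w')\in\Gamma\big\}.
\]
We show that this set is small when $L$ is large, first in the plane.

\begin{lem}\label{lem:plane}
Let $F$ be a monotone operator on $\R^2$ with a closed graph $\Gamma$ and with nonempty convex values contained in $B[0,V]$. For every $\lambda$-weight $f$,
\[
\int_{E(\Gamma,L)}f\le c_0\,\frac{\lambda V}{L}\int f,
\]
where $c_0$ is an absolute constant.
\end{lem}

\begin{proof}
The set $E(\Gamma,L)$ is a countable union of compact sets, hence measurable. By scaling $F$ and $L$ together we may assume that $V=1/\lambda$. We may also assume that $L\ge2$, since otherwise the claim is trivial. By Kakutani's fixed point theorem $\Id+F$ is onto. By monotonicity its inverse $\Psi$ is single-valued and nonexpansive. Also $\|\Psi z-z\|\le1/\lambda$ for all $z$.

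Let $y\in E(\Gamma,L)$, with witnesses $w\in F(y)$ and $w'\in F(y')$. Put $r:=\|w-w'\|/L$, so that $\|y-y'\|<r\le1/\lambda$. The image of the segment $[y,y']$ under $\Id+F$ is connected, because $F$ is upper semicontinuous with connected values. This image contains $y+w$ and $y'+w'$, whose distance is at least $\|w-w'\|=Lr$ by monotonicity. Let $Z_y$ be its open $r$-neighborhood. Every line which crosses the segment $[y+w,y'+w']$ at a right angle meets the image, and so meets $Z_y$ in a set of length at least $2r$. Hence $Z_y$ has area at least $2Lr^2$. Moreover, $\Psi(Z_y)\subseteq B[y,2r]$, and so $Z_y\subseteq B[y,3/\lambda]$. It follows that
\[
\int_{B[y,10r]}f\le100\pi r^2\mathrm e^{10}f(y)\le\frac{50\pi\mathrm e^{13}}{L}\int_{Z_y}f .
\]
By Vitali's covering lemma, there are countably many disjoint discs $B[y,2r]$ of this kind such that the discs $B[y,10r]$ cover $E(\Gamma,L)$. The corresponding sets $Z_y$ are disjoint, since their images under $\Psi$ are. Summation finishes the proof.
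\end{proof}

In dimension $d$ this covering argument would cost a factor exponential in $d$. Monotonicity allows us to use it only in coordinate planes.

\begin{prop}\label{prop:calm}
Let $d\ge2$, let $\Gamma\subseteq\R^d\times B[0,V]$ be monotone, and let $f$ be a $\lambda$-weight on $\R^d$. Then $E(\Gamma,L)$ is contained in a Borel set $E$ with
\[
\int_Ef\le3c_0\,d^{7/2}\,\frac{\lambda V}{L}\int f .
\]
\end{prop}

\begin{proof}
Enlarge $\Gamma$ to a set which is maximal among the monotone subsets of $\R^d\times B[0,V]$. This is the graph of an operator $F$. The graph is closed and the values are convex. The values are nonempty by the Debrunner--Flor lemma \cite{DF}, which says that a monotone subset of $\R^d\times B[0,V]$ can be extended, within this set, to any prescribed first component.

Put $L_0:=L/(6d^{3/2})$. Fix $i<j$, restrict $F$ to a plane parallel to $\mathbf e_i$ and $\mathbf e_j$, and keep only the coordinates $i,j$ of its values. Lemma \ref{lem:plane} applies to the resulting operator, with $L_0$ in place of $L$. Let $E$ be the union of the exceptional sets over all these planes and all $i<j$. It is a countable union of compact sets, and Fubini's theorem gives the stated bound.

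Let $\zeta\notin E$ and $w\in F(\zeta)$. If $w''\in F(\zeta+s\mathbf e_j)$, then each coordinate of $w''-w$ has modulus at most $L_0|s|$. So
\begin{equation}\label{eq:axis}
\|w''-w\|\le\sqrt d\,L_0|s| .
\end{equation}
In particular $F(\zeta)=\{w\}$. Now let $w'\in F(\zeta+v)$ with $v\ne0$, and put $g:=w'-w$. Choose $j$ with $|g_j|\ge\|g\|/\sqrt d$, and $s$ with $|s|=2\sqrt d\,\|v\|$ and $sg_j\ge0$. For $w''\in F(\zeta+s\mathbf e_j)$, monotonicity and \eqref{eq:axis} give
\[
0\le\ip{w'-w''}{v-s\mathbf e_j}\le\|g\|\|v\|-2\|g\|\|v\|+\sqrt d\,L_0|s|\,(\|v\|+|s|).
\]
Thus $\|g\|\le6d^{3/2}L_0\|v\|=L\|v\|$, and so $\zeta\notin E(\Gamma,L)$.
\end{proof}

\section{An error bound for randomly moved sets}\label{sec:error}

Let $M$ be a maximally monotone operator on $\X$ which does not depend on $\xi$. We study the inclusion $0\in Mp+N_{C^\xi}(p)$.

\begin{defn}
A \textbf{state} at $\xi$ is a pair $(p,u)$ with $p\in C^\xi$ and $u\in N_{C^\xi}(p)$. It is a \textbf{solution} if $-u\in Mp$. The operator $M$ is \textbf{$\kappa$-linked} if
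\[
\|x-x'\|\le\kappa\big(\|x_i-x_i'\|+\|v-v'\|\big)
\]
whenever $v\in Mx$, $v'\in Mx'$ and $i\in\{1,\dots,m\}$.
\end{defn}

\begin{thm}\label{thm:error}
In the setting of Definition \ref{def:model}, let $\Lambda\ge\max\{n,m,1/\sigma\}$, and let $M$ be maximally monotone and $\Lambda$-linked. With probability at least $1-1/\Lambda$ the following holds. If $(p^*,u^*)$ is a solution at $\xi$ with $1/\Lambda\le\|u^*\|\le\Lambda$, then for every state $(p,u)$ at $\xi$ with $\|u\|\le\Lambda$, and all $x,v$ with $v\in Mx$,
\begin{equation}\label{eq:eb}
\|p-p^*\|+\|u-u^*\|\le\Lambda^{c}\big(\|x-p\|+\|u+v\|\big).
\end{equation}
Here $c$ is an absolute constant.
\end{thm}

\begin{proof}
\emph{Step 1: comparison of two states.} For a state $(p,u)$ at $\xi$, write $q:=p-t=\rho c$ with $c\in C_1\times\dots\times C_m$, and define its \emph{torque} $\omega$ by
\[
\omega_i:=S_i^T(u_i\wedge q_i)S_i .
\]
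Since $S_i^T\rho_i=S_i$, we have $\ip{\omega}{H}=\ip{u}{2SHSc}$ for every tuple $H$ of skew-symmetric matrices. In particular $\|\omega\|\le2\|u\|$.

Let $(p',u')$ be a state at $\xi'$, and put $H:=\Omega'-\Omega$. As $\rho c'+t\in C^\xi$ and $\rho'c+t'\in C^{\xi'}$, we have for each $i$
\begin{equation}\label{eq:normal}
\ip{u_i}{q_i'-q_i}\le\ip{u_i}{(\rho_i'-\rho_i)c_i'},\qquad
\ip{u_i'}{q_i-q_i'}\le-\ip{u_i'}{(\rho_i'-\rho_i)c_i}.
\end{equation}
Summing these inequalities gives
\begin{equation}\label{eq:two}
\begin{gathered}
\ip{u'-u}{t'-t}-\ip{u'-u}{p'-p}\le\Delta,\\
\Delta:=\ip{u}{(\rho'-\rho)c'}-\ip{u'}{(\rho'-\rho)c}.
\end{gathered}
\end{equation}
By \eqref{eq:cayley},
\begin{align*}
\Delta&=\ip{u'}{(\rho'-\rho)c'}-\ip{u}{(\rho'-\rho)c}-\ip{u'-u}{(\rho'-\rho)(c+c')}\\
&\le\ip{\omega'-\omega}{H}+2(\|u\|+\|u'\|)\|H\|^2+4\|u'-u\|\|H\| .
\end{align*}
Let $\mu>0$, to be fixed in Step 2, and let $\Theta:=8\Lambda+4/\mu$. Attach to each state the vectors
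\[
\zeta:=(\Omega,\ t-\mu u),\qquad w:=(\omega+\Theta\Omega,\ -u).
\]
Since $4\|u'-u\|\|H\|\le\mu\|u'-u\|^2+(4/\mu)\|H\|^2$, we obtain
\begin{equation}\label{eq:mono}
\ip{w'-w}{\zeta'-\zeta}\ge-\ip{u'-u}{p'-p}\qquad\text{if }\|u\|,\|u'\|\le2\Lambda .
\end{equation}
If both states are solutions, then the right side is nonnegative, because $M$ is monotone.

\smallskip
\emph{Step 2: the exceptional event.} Put $R:=\Lambda^3$. Let $\Sigma$ be the closed set of all $(\xi,p,u)$ such that $(p,u)$ is a solution at $\xi$, $\|u\|\le2\Lambda$ and $\|\Omega\|\le2R$. By \eqref{eq:mono}, the corresponding pairs $(\zeta,w)$ form a monotone set $\Gamma$, on which $\|w\|\le6\Lambda+2\Theta R$. For each fixed $\Omega$, the pairs $(t-\mu u,-u)$ form a monotone set $\Gamma_\Omega\subseteq\X\times B[0,2\Lambda]$. Define
\[
E_1:=\{(\Omega,y)\mid y\in E(\Gamma_\Omega,L_1)\},\qquad E_2:=E(\Gamma,L_2).
\]
Both sets are countable unions of compact sets. Let $f$ and $\lambda$ be as in Lemma \ref{lem:weight}. By Proposition \ref{prop:calm} and Fubini's theorem, there is $L_1$ with $\lambda\Lambda\le L_1\preceq1$ such that $\int_{E_1}f\le1/(8\Lambda)$, and $L_1$ does not depend on $\mu$. We now fix $\mu:=1/(4L_1)$. Then $\Theta\preceq1$, and Proposition \ref{prop:calm} gives $L_2$ with $1\le L_2\preceq1$ such that $\int_{E_2}f\le1/(8\Lambda)$.

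Call $\xi$ \emph{bad} if $\|\xi\|\le R$ and some solution at $\xi$ with $\|u\|\le\Lambda$ has $\zeta\in E_1\cup E_2$. The bad positions also form a countable union of compact sets. Fix $\Omega$. For two solutions with this $\Omega$, \eqref{eq:two} gives $\ip{u'-u}{t'-t}\le0$. So the map $t-\mu u\mapsto t$ is well defined and nonexpansive on these solutions, and it does not increase Lebesgue measure. When $\|u\|\le\Lambda$ it moves points by at most $\mu\Lambda\le1/\lambda$, and so changes $f$ by a factor of at most $\mathrm e$. By Fubini's theorem, the probability that $\xi$ is bad is at most
\[
\mathrm e\int_{E_1\cup E_2}f\le\frac{\mathrm e}{4\Lambda}.
\]
Also, $\|\xi\|>R$ has probability at most $D/R^2\le1/(4\Lambda)$.

From now on we fix $\xi$ with $\|\xi\|\le R$ which is not bad, and we let $(p^*,u^*)$, $(p,u)$ and $(x,v)$ be as in the theorem. Thus $\zeta^*\notin E_1\cup E_2$. Put
\[
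\varepsilon:=\|x-p\|+\|u+v\|,\qquad W:=\|w-w^*\|,\qquad s:=\min\Big\{\frac{\mu}{42},\frac1{2L_2}\Big\}.
\]
Note that $\|u-u^*\|\le W\le6\Lambda$ and $1/s\preceq1$.

\smallskip
\emph{Step 3: nearby solutions.} We claim that every $\zeta'=(\Omega',y')$ with
\begin{equation}\label{eq:near}
\|\zeta'-\zeta^*\|\le sW
\end{equation}
is attached to an element of $\Sigma$. Regard $\zeta'$ as a position, and let $P$ be the projection onto $C^{\zeta'}$. The map $(\Id+\mu M)^{-1}P$ is continuous and has a bounded range, so it has a fixed point $p'$ by Brouwer's theorem. Put $u':=(p'-Pp')/\mu$ and $t':=y'+\mu u'$. Then $(p',u')$ is a solution at $\xi':=(\Omega',t')$, and the vector attached to it is $\zeta'$.

Let $h:=\|\zeta'-\zeta^*\|$, so that $h\le\mu\Lambda/7\le1$. Apply \eqref{eq:two} to the two solutions, and bound $\Delta$ by the first inequality in \eqref{eq:cayley}. This gives
\[
\mu\|u'-u^*\|^2\le h\|u'-u^*\|+2h(\|u^*\|+\|u'\|)\le h\big(3\|u'-u^*\|+4\Lambda\big).
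\]
It follows that $\|u'-u^*\|\le\Lambda$. Since also $\|\Omega'\|\le2R$, the claim is proved. As $\zeta^*\notin E_2$, we have in addition
\begin{equation}\label{eq:half}
\|w'-w^*\|\le L_2sW\le W/2 .
\end{equation}

\smallskip
\emph{Step 4: force and torque determine the point.} Choose $i$ with $\|u_i^*\|\ge\Lambda^{-2}$. Let $(p',u')$ be any state at a position $\xi'$, with $\|u'\|\le2\Lambda$ and $\|\Omega'\|\le2R$, and put
\[
Y:=\|\omega'-\omega^*\|+\|u'-u^*\|+\|\xi'-\xi\| .
\]
Every state satisfies $u_i\wedge q_i=(\Id+\Omega_i)\omega_i(\Id-\Omega_i)$. Hence $\|u_i'\wedge q_i'-u_i^*\wedge q_i^*\|\preceq Y$. As $\|q_i'\|\le1$, it follows that $\|u_i^*\wedge(q_i'-q_i^*)\|\preceq Y$. The two inequalities in \eqref{eq:normal} give $|\ip{u_i^*}{q_i'-q_i^*}|\preceq Y$. By \eqref{eq:lagrange} we get $\|q_i'-q_i^*\|\preceq Y$, and so $\|p_i'-p_i^*\|\preceq Y$.

We have $Y\preceq W$ for the state $(p,u)$. By \eqref{eq:near} and \eqref{eq:half}, the same is true for every solution $(p',u')$ from Step 3. Since $M$ is $\Lambda$-linked, we conclude that
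\begin{equation}\label{eq:points}
\|p-p^*\|\preceq W+\varepsilon,\qquad\|p'-p^*\|\preceq W .
\end{equation}
The monotonicity of $M$ gives $\ip{u'+v}{p'-x}\le0$. Therefore every solution from Step 3 satisfies
\begin{equation}\label{eq:test}
\ip{u'-u}{p'-p}\le\varepsilon\big(\|u'-u\|+\|p'-p\|+\varepsilon\big)\preceq\varepsilon(W+\varepsilon).
\end{equation}

\smallskip
\emph{Step 5: two choices of $\zeta'$.} Put $g:=u-u^*$. First take $\zeta':=\zeta^*-(0,sg)$. As $\zeta^*\notin E_1$, we have $\|u'-u^*\|\le L_1s\|g\|$. Recall that $s\le\mu=1/(4L_1)$. So $u'-u$ is within $\|g\|/4$ of $-g$, and $t'-t=-sg+\mu(u'-u^*)$ is within $s\|g\|/4$ of $-sg$. Here $\Omega'=\Omega$, so $\Delta=0$ in \eqref{eq:two}, and
\[
\tfrac7{16}s\|g\|^2\le\ip{u'-u}{t'-t}\le\ip{u'-u}{p'-p}.
\]
By \eqref{eq:test}, $\|g\|^2\preceq\varepsilon(W+\varepsilon)$.

Next take $\zeta':=\zeta^*+s(w-w^*)$. Since $\|\zeta-\zeta^*\|=\mu\|g\|$, inequalities \eqref{eq:half} and \eqref{eq:mono} give
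\[
\tfrac12sW^2-\tfrac32\mu W\|g\|\le-\ip{w'-w}{\zeta'-\zeta}\le\ip{u'-u}{p'-p}.
\]
By \eqref{eq:test} and Young's inequality, $W^2\preceq\|g\|^2+\varepsilon(W+\varepsilon)\preceq\varepsilon(W+\varepsilon)$. Hence $W\preceq\varepsilon$, and \eqref{eq:eb} follows from \eqref{eq:points}.
\end{proof}

\begin{rem}
Let $G$ be any maximally monotone operator on $\R^n$. Declare $v\in Mx$ when $x=(y,\dots,y)$ and $\sum_iv_i\in Gy$. This $M$ is maximally monotone and $\sqrt m$-linked. So Theorem \ref{thm:error} applies to all convex programs and monotone variational inequalities over $\bigcap_iC_i^\xi$, at solutions whose multipliers have norm between $1/\Lambda$ and $\Lambda$. The operator $G$ is not perturbed.
\end{rem}

\section{Uniqueness and stability of the best approximation pair}\label{sec:unique}

From now on we fix $\eta\in(0,1)$ and put
\[
\Lambda:=\frac{nm}{\sigma\eta},\qquad\delta:=\Lambda^{-4},\qquad\mathbb B:=B[0,2\Lambda^2]\subset\R^n .
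\]
Let $P_i$ be the projection onto $C_i^\xi$. Write $m=I+J$ with $I,J\ge1$, and let
\[
A:=\bigcap_{i\le I}C_i^\xi,\qquad B:=\bigcap_{i>I}C_i^\xi .
\]

We first remove the positions which are close to a change in feasibility. Let $\mathcal I$ be one of the index sets $\{1,\dots,I\}$, $\{I+1,\dots,m\}$ and $\{1,\dots,m\}$. Given $\Omega$, let $Z_{\mathcal I}$ be the set of $t'\in\X$ with $\bigcap_{i\in\mathcal I}(\rho_iC_i+t_i')\ne\emptyset$. For use in Theorem \ref{thm:classical}, fix also a point $y_0\in B[0,1]$, and let $Z_0$ be the set of $t'$ with $y_0\in\bigcap_{i=1}^m(\rho_iC_i+t'_i)$. These four sets are closed and convex.

Let $\mathcal G$ be the event that $\|\xi\|\le\Lambda^2$ and that each of the four sets either contains $B[t,\delta]$ or is disjoint from it. By Markov's inequality and Lemma \ref{lem:boundary}, each of these five conditions fails with probability at most $\eta/16$. So $\mathcal G$ has probability at least $1-\eta/2$. On $\mathcal G$, the $\delta$-neighborhood of each $C_i^\xi$ lies in $\mathbb B$. The proof of part (i) below is Robinson's argument \cite{Rob}.

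\begin{lem}\label{lem:reg}
Assume $\mathcal G$. Let $\mathcal I$ be one of the three index sets, suppose that $F:=\bigcap_{i\in\mathcal I}C_i^\xi\ne\emptyset$, and let $y\in\mathbb B$. Then:
\begin{enumerate}
\item[(i)] $d(y,F)^2\preceq\sum_{i\in\mathcal I}d(y,C_i^\xi)^2$.
\item[(ii)] There are $\bar u_i\in N_{C_i^\xi}(P_Fy)$, $i\in\mathcal I$, with $\sum_i\bar u_i=y-P_Fy$ and $\|\bar u\|\preceq1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $s:=(P_iy-y)_{i\in\mathcal I}$, and assume that $s\ne0$. Since $B[t,\delta]\subseteq Z_{\mathcal I}$, there is $y'\in\mathbb B$ with $y'-\delta s_i/\|s\|\in C_i^\xi$ for all $i\in\mathcal I$. Also $y+s_i\in C_i^\xi$. By convexity $(\delta y+\|s\|y')/(\delta+\|s\|)\in F$, so $d(y,F)\le\|s\|\|y-y'\|/\delta$.

(ii) Put $a:=P_Fy$. The function $s\mapsto\frac12d\big(y,\bigcap_{i\in\mathcal I}(C_i^\xi+s_i)\big)^2$ is convex and nonnegative, and it is at most $8\Lambda^4$ on $B[0,\delta]$. So it has a subgradient $-\bar u$ at $0$, and $\|\bar u\|\preceq1$. For $x\in\R^n$ and $p_i\in C_i^\xi$ we have $x\in C_i^\xi+(x-p_i)$. Hence
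\[
\tfrac12\|x-y\|^2\ge\tfrac12\|a-y\|^2-\sum_i\ip{\bar u_i}{x-p_i}.
\]
Taking $x=a$ shows that $\bar u_i\in N_{C_i^\xi}(a)$. Taking all $p_i=a$ and differentiating at $x=a$ gives $\sum_i\bar u_i=y-a$.
\end{proof}

Write $[a,b]\in\X$ for the tuple whose first $I$ entries are $a$ and whose last $J$ entries are $b$. Let $M_0$ be the subdifferential of the function which equals $\frac12\|a-b\|^2$ at $[a,b]$ and $+\infty$ at all other tuples. Thus $v\in M_0[a,b]$ if and only if
\begin{equation}\label{eq:M0}
\sum_{i\le I}v_i=a-b,\qquad\sum_{i>I}v_i=b-a .
\end{equation}
The operator $M_0$ is maximally monotone and $m$-linked.

\begin{prop}\label{prop:bap}
Let $c_1$ be an absolute constant. There is an event $\mathcal G_1\subseteq\mathcal G$ of probability at least $1-\eta$ on which the following holds, provided that $A$ and $B$ are nonempty and disjoint. The best approximation pair $(a^*,b^*)$ is unique. There is a solution $(p^*,u^*)$ for $M_0$ with $p^*=[a^*,b^*]$ and $\|u^*\|\preceq1$. For every state $(p,u)$ with $\|u\|\le\Lambda^{c_1}$ and all $a,b\in\R^n$,
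\begin{multline}\label{eq:bap}
\|p-p^*\|+\|u-u^*\|\\
\preceq\|p-[a,b]\|+\Big\|\sum_{i\le I}u_i-(b-a)\Big\|+\Big\|\sum_{i>I}u_i-(a-b)\Big\| .
\end{multline}
\end{prop}

\begin{proof}
Assume $\mathcal G$. By compactness there is a best approximation pair $(a^*,b^*)$. Then $a^*=P_Ab^*$ and $b^*=P_Ba^*$, so Lemma \ref{lem:reg}(ii) gives a solution $([a^*,b^*],u^*)$ with $\|u^*\|\preceq1$. Translating the last $J$ sets by $a^*-b^*$ gives all $m$ sets a common point. Hence $\sqrt m\,\|a^*-b^*\|>\delta$, and \eqref{eq:M0} gives $\|u^*\|\ge\delta/m$.

Apply Theorem \ref{thm:error} to $M_0$, with a sufficiently large fixed power of $\Lambda$ in place of $\Lambda$, and let $\mathcal G_1$ be the intersection of its event with $\mathcal G$. In \eqref{eq:eb} take $x:=[a,b]$. Obtain $v$ from $-u$ by adding one vector to the first $I$ entries and another to the last $J$ entries, so that \eqref{eq:M0} holds. This gives \eqref{eq:bap}. Any other best approximation pair yields a solution for which the right side of \eqref{eq:eb} can be made zero, which proves uniqueness.
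\end{proof}

Below, the vectors $u$ to which we apply \eqref{eq:bap} are bounded by powers of $\Lambda$ for reasons which use only $\mathcal G$, as is the bound on $u^*$. We fix $c_1$ larger than the finitely many exponents that occur.

\section{The algorithms}\label{sec:alg}

The first algorithm is the Douglas--Rachford iteration for $N_{C^\xi}$ and $M_0$. The use of this method for the present problem, with a different product space, was proposed in \cite{BSW}.

\begin{alg}[Douglas--Rachford]\label{alg:dr}\

\noindent\textbf{Initialization:} Choose $z_1^0,\dots,z_m^0\in B[0,1]$.

\noindent\textbf{Iterative Step:} Given $z^k$, put $p_i^k:=P_iz_i^k$. Let $\bar a$ and $\bar b$ be the averages of $2p_i^k-z_i^k$ over $i\le I$ and over $i>I$, respectively. Define
\[
a^k:=\bar a-\frac{J(\bar a-\bar b)}{IJ+m},\qquad b^k:=\bar b+\frac{I(\bar a-\bar b)}{IJ+m},\qquad z^{k+1}:=z^k+[a^k,b^k]-p^k .
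\]
\end{alg}

By \eqref{eq:M0}, $[a^k,b^k]=(\Id+M_0)^{-1}(2p^k-z^k)$.

For the second algorithm fix $\theta\in\{1,2\}$, and take the steering parameters
\[
\tau_j:=\frac{\theta}{j+\theta+1},\qquad j\ge0 .
\]
Let $T_A:=\frac1I\sum_{i\le I}P_i$. The $k$th \textbf{sweep} for $A$ is the map $Q_k^Ax:=y^{k+1}$, where
\begin{equation}\label{eq:sweep}
y^0:=x,\qquad y^{j+1}:=\tau_jx+(1-\tau_j)T_Ay^j .
\end{equation}
The maps $T_B$ and $Q_k^B$ are defined in the same way.

\begin{alg}[A-S-HLWB, \cite{CMR}]\label{alg:hlwb}\

\noindent\textbf{Initialization:} Choose $x^0\in B[0,1]$.

\noindent\textbf{Iterative Step:} Given $x^{2k}$, put $x^{2k+1}:=Q_k^Ax^{2k}$ and $x^{2k+2}:=Q_k^Bx^{2k+1}$.
\end{alg}

\begin{rem}
In \cite{CMR} a sweep is defined as in \eqref{eq:sweep}, with the anchor $x$ held fixed. It is afterwards also written as the product of the maps $\tau_j\Id+(1-\tau_j)T_A$. These are different operators. For $I=1$ they send $x$ to $P_Ax+\tau_k(x-P_Ax)$ and to $P_Ax+\tau_0\cdots\tau_k(x-P_Ax)$, respectively. We use the first one, to which the HLWB convergence theorem applies.
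\end{rem}

Put $\beta_j:=(1-\tau_j)/\tau_j=(j+1)/\theta$, and
\[
\ell_k:=\frac1{k+1}\quad\text{if }\theta=2,\qquad\ell_k:=\frac{\log(k+3)}{k+1}\quad\text{if }\theta=1 .
\]
The next lemma shows that a sweep is especially accurate when its anchor is near the best approximation pair.

\begin{lem}\label{lem:sweep}
Assume $\mathcal G_1$, and let $A$ and $B$ be nonempty and disjoint. Let $x\in\mathbb B$ and $h:=\|x-b^*\|$. Then for all $k\ge0$,
\begin{align}
\|Q_k^Ax-P_Ax\|^2&\preceq h\ell_k+\ell_k^2,\label{eq:sw1}\\
\|\beta_{k+1}(\Id-T_A)Q_k^Ax-(x-P_Ax)\|^2&\preceq(k+1)\log(k+3)\,(h\ell_k+\ell_k^2).\label{eq:sw2}
\end{align}
The same holds with the roles of $A$ and $B$ exchanged.
\end{lem}

\begin{proof}
All the points $y^j$ lie in $\mathbb B$. By \eqref{eq:fne} and Lemma \ref{lem:reg}(i), $d(T_Ay,A)\le(1-1/K)d(y,A)$ on $\mathbb B$. Since $d(\cdot,A)$ is convex,
\[
d(y^{j+1},A)\le(1-1/K)d(y^j,A)+\tau_jd(x,A).
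\]
So $d(y^j,A)\preceq\tau_j$ by Lemma \ref{lem:rec}.

Let $a:=P_Ax$, and let $\bar u=(\bar u_i)_{i\le I}$ be given by Lemma \ref{lem:reg}(ii). All sums in this proof are over $i\le I$. Put
\[
u_i^j:=\frac{\beta_j}{I}(y^j-P_iy^j),\qquad g^j:=y^j-x+\sum_iu_i^j,\qquad r_j:=\|y^j-a\| .
\]
Then $y^{j+1}=y^j-\tau_jg^j$, and
\[
\|u^j\|\preceq1,\qquad\|g^j\|\preceq1,\qquad\|u^{j+1}-u^j\|\preceq\|g^j\|+\tau_j .
\]
Complete each of the families $(P_iy^j,u_i^j)_{i\le I}$ and $(a,\bar u_i)_{i\le I}$ to a state by using $(b^*,u_i^*)$ for $i>I$. Apply \eqref{eq:bap} to both states, with the pair $(a^*,b^*)$ on its right side. Since $\|a-a^*\|\le h$, we obtain
\begin{equation}\label{eq:mult}
\|u^j-\bar u\|+\|u^{j+1}-\bar u\|\preceq s_j:=h+r_j+\|g^j\|+\tau_j .
\end{equation}

Let $\Phi_j(y):=\frac12\|y-x\|^2+\frac{\beta_j}{2I}\sum_id(y,C_i^\xi)^2$. Its gradient is $(1/\tau_j)$-Lipschitz and equals $g^j$ at $y^j$. Define
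\[
\mathcal E_j:=\Phi_j(y^j)-\tfrac12\|a-x\|^2+\frac{I}{2\beta_j}\|\bar u\|^2,\qquad G_j:=\sum_i\ip{\bar u_i}{a-P_iy^j}\ge0 .
\]
We use $x-a=\sum_i\bar u_i$, the identity $y^j-a=(I/\beta_j)u_i^j+P_iy^j-a$, and the inequality $\ip{u_i^j}{P_iy^j-a}\ge0$. They give
\begin{align}
\mathcal E_j&=\tfrac12r_j^2+\frac I{2\beta_j}\|u^j-\bar u\|^2+G_j,\label{eq:energy}\\
\ip{g^j}{y^j-a}&\ge r_j^2+G_j+\frac I{\beta_j}\ip{u^j-\bar u}{u^j}
\ge\tfrac12r_j^2+\mathcal E_j-\frac I{\beta_j}\|\bar u\|\|u^j-\bar u\| .\notag
\end{align}
Expand $r_{j+1}^2=\|y^j-a-\tau_jg^j\|^2$. By \eqref{eq:mult} and $1/\beta_j\le3\tau_j$,
\begin{equation}\label{eq:rrec}
r_{j+1}^2\le r_j^2-\tau_j(r_j^2+2\mathcal E_j)+K\tau_j^2s_j .
\end{equation}
The gradient step gives $\Phi_j(y^{j+1})\le\Phi_j(y^j)-\frac12\tau_j\|g^j\|^2$. As $\beta_{j+1}-\beta_j=1/\theta$, it follows that
\begin{equation}\label{eq:erec}
\mathcal E_{j+1}-\mathcal E_j+\tfrac12\tau_j\|g^j\|^2\le\frac{I}{2\theta\beta_{j+1}^2}\big(\|u^{j+1}\|^2-\|\bar u\|^2\big)\le K\tau_j^2s_j .
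\end{equation}

Let $\gamma\in(0,1/4]$ and $\mathcal L_j:=r_j^2+\gamma\mathcal E_j$. Add $\gamma$ times \eqref{eq:erec} to \eqref{eq:rrec}. By Young's inequality,
\[
2K\tau_j(r_j+\|g^j\|)\le\gamma r_j^2+\tfrac12\gamma\|g^j\|^2+3K^2\tau_j^2/\gamma .
\]
By \eqref{eq:energy} we have $r_j^2\le2\mathcal E_j$, and so $(1-\gamma)r_j^2+2\mathcal E_j\ge2(1-\gamma)\mathcal L_j$. Therefore
\[
\mathcal L_{j+1}\le\exp\big(-2(1-\gamma)\tau_j\big)\mathcal L_j+K\big(\tau_j^2h+\tau_j^3/\gamma\big).
\]
We have $\mathcal L_0\preceq1$ and $\sum_{l=j}^k\tau_l\ge\theta\log(\tau_j/\tau_{k+1})$. With $\nu:=2\theta(1-\gamma)$ we get
\[
\mathcal L_{k+1}\preceq\sum_{j=0}^k\Big(\frac{j+1}{k+1}\Big)^{\nu}\Big(\frac h{(j+1)^2}+\frac1{\gamma(j+1)^3}\Big).
\]
If $\theta=2$, take $\gamma:=1/4$, so that $\nu=3$. If $\theta=1$, take $\gamma:=1/(4\log(k+3))$; then replacing $\nu$ by $2$ costs a factor of at most $\sqrt{\mathrm e}$. In both cases $\mathcal L_{k+1}\preceq h\ell_k+\ell_k^2$, which gives \eqref{eq:sw1}. The left side of \eqref{eq:sw2} is $\|\sum_i(u_i^{k+1}-\bar u_i)\|^2$. By \eqref{eq:energy} it is at most $2\beta_{k+1}\mathcal L_{k+1}/\gamma$.
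\end{proof}

\section{Convergence of the algorithms}\label{sec:conv}

We can now state and prove the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $n\ge2$, let $m=I+J$ with $I,J\geq1$, and let $C_1,\dots,C_m$ be arbitrary nonempty, compact and convex subsets of the unit ball of $\R^n$. Let $\sigma\in(0,1]$ and $\eta\in(0,1)$, let $\xi$ be the random position of Definition \ref{def:model}, and put $K:=(nm/(\sigma\eta))^c$. With probability at least $1-\eta$ the following holds. If $A=\bigcap_{i\le I}C_i^\xi$ and $B=\bigcap_{i>I}C_i^\xi$ are nonempty and disjoint, then they have a unique best approximation pair $(a^*,b^*)$, and for all $k\ge0$ and all starting points in the unit ball:
\begin{enumerate}
\item[(i)] Algorithm \ref{alg:dr} satisfies $\|a^k-a^*\|+\|b^k-b^*\|\le K(1-1/K)^k$.
\item[(ii)] The Cheney--Goldstein iterates satisfy $\|(P_BP_A)^kx^0-b^*\|\le K(1-1/K)^k$.
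\item[(iii)] Algorithm \ref{alg:hlwb} satisfies
\[
\|x^{2k+1}-a^*\|+\|x^{2k}-b^*\|\le
\begin{cases}
K/(k+1)&\text{if }\tau_j=2/(j+3),\\
K\log(k+3)/(k+1)&\text{if }\tau_j=1/(j+2).
\end{cases}
\]
In both cases $\liminf_{k\to\infty}k\,d(x^{2k+1},A)\ge\dist(A,B)>0$.
\end{enumerate}
\end{thm}

\begin{proof}
We work on $\mathcal G_1$. Uniqueness was proved in Proposition \ref{prop:bap}.

(i) The point $z^*:=p^*+u^*$ is fixed by the Douglas--Rachford operator. Hence
\[
\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\|z^{k+1}-z^k\|^2 .
\]
Put $u^k:=z^k-p^k$. Then $(p^k,u^k)$ is a state, and $\|u^k-u^*\|\le\|z^0-z^*\|\preceq1$. The vector $v^k:=2p^k-z^k-[a^k,b^k]$ belongs to $M_0[a^k,b^k]$, and
\[
u^k+v^k=p^k-[a^k,b^k]=z^k-z^{k+1}.
\]
So \eqref{eq:M0} and \eqref{eq:bap} give $\|z^k-z^*\|\preceq\|z^{k+1}-z^k\|$. Therefore $\|z^{k+1}-z^*\|\le(1-1/K)\|z^k-z^*\|$. Finally, $\|[a^k,b^k]-p^*\|\le\|z^k-z^*\|$ by nonexpansiveness.

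(ii) Let $x\in\mathbb B$, $a:=P_Ax$ and $b:=P_Ba$. Lemma \ref{lem:reg}(ii) gives a state $([a,b],u)$ with $\sum_{i\le I}u_i=x-a$, $\sum_{i>I}u_i=a-b$ and $\|u\|\preceq1$. By \eqref{eq:bap}, $\|b-b^*\|\preceq\|x-b\|$. Two applications of \eqref{eq:fne} give $\|b-b^*\|^2\le\|x-b^*\|^2-\frac12\|x-b\|^2$. Hence there is $K_0$, with $1\le K_0\preceq1$, such that
\begin{equation}\label{eq:contr}
\|P_BP_Ax-b^*\|\le(1-1/K_0)\|x-b^*\|\qquad\text{for all }x\in\mathbb B .
\end{equation}

(iii) The iterates stay in $\mathbb B$ by convexity. Put $h_k:=\|x^{2k}-b^*\|$, $h_k':=\|x^{2k+1}-a^*\|$ and $\alpha:=1/(6K_0)$. By \eqref{eq:sw1} and Young's inequality,
\[
\|x^{2k+1}-P_Ax^{2k}\|\le\alpha h_k+K\ell_k,\qquad\|x^{2k+2}-P_Bx^{2k+1}\|\le\alpha h_k'+K\ell_k .
\]
The first inequality gives $h_k'\le2h_k+K\ell_k$. Together with \eqref{eq:contr} we obtain
\[
h_{k+1}\le(1-1/K_0+3\alpha)h_k+3K\ell_k=\big(1-1/(2K_0)\big)h_k+3K\ell_k .
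\]
By Lemma \ref{lem:rec}, $h_k+h_k'\preceq\ell_k$, which is the upper bound.

It follows that the right side of \eqref{eq:sw2}, with $x=x^{2k}$, tends to $0$. Hence $\beta_{k+1}(\Id-T_A)x^{2k+1}\to b^*-a^*$. Since $\|(\Id-T_A)y\|\le d(y,A)$ for all $y$, and $\beta_{k+1}\le k+2$, the lower bound follows.
\end{proof}

The same error bound applies to three classical methods. We recall Dykstra's algorithm \cite{BoD} for projecting $y_0$ onto an intersection. It starts with $y_0$ and $u^0:=0\in\X$. In cycle $k\geq1$ it puts $p_0:=y_{k-1}$, computes
\[
p_i:=P_i(p_{i-1}+u_i^{k-1}),\qquad u_i^k:=p_{i-1}+u_i^{k-1}-p_i\qquad(i=1,\dots,m),
\]
and puts $y_k:=p_m$.

\begin{thm}\label{thm:classical}
In the setting of Definition \ref{def:model}, fix $\eta\in(0,1)$ and $y_0\in B[0,1]$. Put $F:=\bigcap_{i=1}^mC_i^\xi$ and $K:=(nm/(\sigma\eta))^c$, where $c$ is a suitable absolute constant. With probability at least $1-\eta$ the following hold.
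\begin{enumerate}
\item[(i)] Let $T:=P_m\cdots P_1$ or $T:=\frac1m\sum_iP_i$. For every $y\in B[0,1]$ there is a fixed point $y^*$ of $T$ with $\|T^ky-y^*\|\le K(1-1/K)^k$ for all $k$. If $F=\emptyset$, then $T$ has exactly one fixed point.
\item[(ii)] If $F\ne\emptyset$, then Dykstra's algorithm satisfies $\|y_k-P_Fy_0\|\le K(1-1/K)^k$ for all $k$.
\end{enumerate}
\end{thm}

\begin{proof}
Define operators on $\X$ by
\[
(M_1x)_i:=x_i-x_{i-1}\quad(x_0:=x_m),\qquad(M_2x)_i:=x_i-\frac1m\sum_lx_l ,
\]
and let $v\in M_3x$ mean that $x=(y,\dots,y)$ and $\sum_iv_i=y-y_0$. All three are maximally monotone and $m$-linked. We work on the intersection of $\mathcal G$ with the three events given by Theorem \ref{thm:error}, applied with a sufficiently large fixed power of $\Lambda$. This intersection has probability at least $1-\eta$.

(i) Suppose that $F\ne\emptyset$. For both choices of $T$, \eqref{eq:fne} gives
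\[
\|Ty-z\|^2\le\|y-z\|^2-m^{-2}\sum_id(y,C_i^\xi)^2\qquad(z\in F).
\]
By Lemma \ref{lem:reg}(i), $d(Ty,F)\le(1-1/K)d(y,F)$ on $\mathbb B$. All iterates after $T^ky$ lie within $d(T^ky,F)$ of $P_FT^ky$, and the claim follows.

Suppose now that $F=\emptyset$. To each $y\in\mathbb B$ we attach a state $(p,u)$ with $\|u\|\preceq1$. In the cyclic case, let $p_0:=y$, $p_i:=P_ip_{i-1}$ and $u_i:=p_{i-1}-p_i$. Then $u+M_1p=(y-Ty,0,\dots,0)$. In the simultaneous case, let $p_i:=P_iy$ and $u_i:=y-p_i$. Then every entry of $u+M_2p$ equals $y-Ty$.

By Brouwer's theorem $T$ has a fixed point $y^*\in\mathbb B$, and its state $(p^*,u^*)$ is a solution. Translating $C_i^\xi$ by $y^*-p_i^*$ gives all the sets a common point, and $\|y^*-p_i^*\|\le\sqrt m\,\|u^*\|$. So $\|u^*\|\ge\delta/m$. Theorem \ref{thm:error}, with $x=p$, now gives
\[
\|Ty-y^*\|\le\|p-p^*\|\preceq\|y-Ty\|\qquad(y\in\mathbb B).
\]
By \eqref{eq:fne}, $\|Ty-y^*\|^2\le\|y-y^*\|^2-\frac1m\|y-Ty\|^2$. Hence $\|Ty-y^*\|\le(1-1/K)\|y-y^*\|$ on $\mathbb B$. Since $\mathbb B$ contains the range of $T$, both claims follow.

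(ii) If $y_0\in F$, then $y_k=y_0$ for all $k$. Otherwise $B[t,\delta]$ is disjoint from $Z_0$, and so $\sqrt m\,d(y_0,F)>\delta$. Lemma \ref{lem:reg}(ii) gives a solution $(p^*,u^*)$ for $M_3$, with all $p_i^*=P_Fy_0$ and $\delta/m\le\|u^*\|\preceq1$. As in \cite{GM}, consider
\[
\mathcal D(u):=\tfrac12\Big\|y_0-\sum_iu_i\Big\|^2+\sum_i\max_{p\in C_i^\xi}\ip{u_i}{p}.
\]
This convex function is minimized by $u^*$. Each step of the algorithm minimizes it in one block $u_i$, in which it is $1$-strongly convex. So $\mathcal D_k:=\mathcal D(u^k)-\mathcal D(u^*)$ satisfies
\[
\mathcal D_{k-1}-\mathcal D_k\ge\tfrac12\|u^k-u^{k-1}\|^2 .
\]
For $u\ne0$ there is $y\in\mathbb B$ with $y+\delta u_i/\|u\|\in C_i^\xi$ for all $i$. Hence $\mathcal D(u)\ge\delta\|u\|+\ip{y_0}{y}-\frac12\|y\|^2$. As $\mathcal D(u^k)\le\mathcal D(0)\le\frac12$, it follows that $\|u^k\|\preceq1$ and $\mathcal D_0\preceq1$.

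After cycle $k$, the pair $(p,u^k)$ is a state and $y_k=y_0-\sum_iu_i^k$. With $x:=(y_k,\dots,y_k)$ we therefore have $-u^k\in M_3x$ and $p-x\in\partial\mathcal D(u^k)$. Moreover, $\|p-x\|\le m\|u^k-u^{k-1}\|$. By Theorem \ref{thm:error},
\[
\mathcal D_k\le\|p-x\|\|u^k-u^*\|\preceq\|p-x\|^2\preceq\mathcal D_{k-1}-\mathcal D_k .
\]
Thus $\mathcal D_k\le(1-1/K)\mathcal D_{k-1}$. The same theorem gives $\|y_k-P_Fy_0\|^2\preceq\|p-x\|^2\preceq\mathcal D_{k-1}$, which finishes the proof.
\end{proof}

\section{Concluding remarks and lines for further investigation}\label{sec:concl}

Theorem \ref{thm:main} assumes that the moved intersections are nonempty and disjoint. If the original intersections are disjoint and have interior points, then this holds with probability tending to $1$ as $\sigma\to0$. Also, the Cayley transform omits only a null set of rotations. Letting $\eta\to0$, we see that the conclusions of Theorems \ref{thm:main} and \ref{thm:classical} hold, with some finite $K$, for almost every $m$-tuple of orientation-preserving rigid motions.

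The first $k$ pairs of sweeps of Algorithm \ref{alg:hlwb} use $mk(k+1)/2$ projections. So, for almost every position with nonempty and disjoint intersections, and for $\tau_j=2/(j+3)$, its error is of exact order $N^{-1/2}$ after $N$ projections. For the same positions, the error of Algorithm \ref{alg:dr} decreases geometrically in $N$. The price is that Algorithm \ref{alg:dr} stores one vector for each set.

The rotations in our model cannot be omitted. Take two segments in the plane whose endpoints are within $1/100$ of $(\pm\frac12,0)$ and of $(\pm\frac12,\frac12)$, respectively, and whose directions differ by an angle $\vartheta\ne0$. Their best approximation pair contains an endpoint. Near the midpoints, a cycle of two projections moves a point of a segment by at most $|\vartheta|$. So alternating projections started there need at least of order $1/|\vartheta|$ cycles to reach accuracy $1/10$. Translations do not change $\vartheta$, and hence they give no bound which is uniform over the sets. If the segments are parallel before the rigid motions, and $\sigma$ and $\eta$ are small, then $|\vartheta|=O(\sigma\eta)$ with probability greater than $\eta$. So $K$ must also grow at least like a power of $1/(\sigma\eta)$.

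Several questions remain open. One is to find the correct exponents in $K$, in particular that of the dimension. Another is whether the logarithm in Theorem \ref{thm:main}(iii) can be removed for $\tau_j=1/(j+2)$. Finally, our proof uses an independent motion for each set. It would be interesting to know what remains true of Theorem \ref{thm:main}(i) and (iii) when each of the two families is moved as one rigid body.

\end{document}
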